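\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\calR}{\mathcal R}
\newcommand{\MI}{\mathsf I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\Compress}{Compress}

\title{The Bit Cost of Tracking a Preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shampoo and related optimizers maintain exponential moving averages of positive definite matrices. Their low-bit versions aim to preserve the spectrum of these averages under repeated quantization. We determine how much memory this takes. Let $\kappa$ bound the spectral range, let $\eps$ be the relative error allowed in every direction, and let $N=1/(1-\beta)$ be the averaging window. In high dimension, the optimal number of bits per independent entry is
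\[
\tfrac14\log_2\kappa+\log_2\tfrac1\eps+\tfrac12\log_2\min\{N,\eps^{-2}\},
\]
up to an additive $O(\log\log(\kappa/\eps))$. It stays bounded as the dimension and the window grow, even for adaptively chosen rank-one updates. The upper bound stores a Cholesky factor, with rounding errors fed from each row into later rows, and a small low-rank buffer. The lower bound holds for every representation and update rule. For deterministic methods and windows up to quasi-polynomial in $1/\eps$, the last term becomes $(1+o(1))\log_2N$. In that range, deterministic error feedback across iterations has no leading-order worst-case advantage over a finer grid.
\end{abstract}

\section{Introduction}

Preconditioned methods such as Shampoo \cite{shampoo} rescale gradients using averaged second moments. These matrices can occupy more memory than the model, so they are often stored in low precision \cite{wang4bit,li}. Quantizing them is delicate. The optimizer takes inverse roots, so small eigenvalues must be accurate in relative terms. Moreover, each update starts from the previous quantized value, so errors accumulate.

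Li, Ding, Toh and Zhou \cite{li} address both difficulties. They quantize a Cholesky factor in place of the matrix, and they keep an error-feedback state in the unused triangle. Their experiments show much smaller spectral distortion than with direct quantization. Their convergence analysis uses bounds on the eigenvalues of the quantized preconditioner, and does not show that it stays close to the exact one. This leaves open the question behind their design: \emph{how many bits are needed to keep a moving average spectrally accurate, and are Cholesky factors and error feedback the right way to spend them?}

We answer this question in a model that charges for every bit kept between iterations. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Leading terms of the bits per independent entry in high dimension. The first two rows are the usual perturbation bounds for stochastic rounding to a grid of spacing $\Theta(\eps/\sqrt d)$. The last three are matching upper and lower bounds, under the conditions of Section~\ref{sec:theory}.}
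\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Task & Bits per entry\\
\midrule
One matrix, entrywise rounding & $\log\kappa+\log(1/\eps)$\\
One matrix, entrywise rounding of its Cholesky factor & $\frac12\log\kappa+\log(1/\eps)$\\
\midrule
One matrix, optimal & $\frac14\log\kappa+\log(1/\eps)$\\
Moving average, optimal deterministic & $\frac14\log\kappa+\log(1/\eps)+\log N$\\
Moving average, optimal randomized & $\frac14\log\kappa+\log(1/\eps)+\frac12\log\min\{N,\eps^{-2}\}$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contribution.}
\begin{itemize}
\item We give a \textbf{rate-optimal Cholesky code}. Error feedback between the rows of the factor makes the relative error independent of the conditioning. Predictive coding then halves the dependence on $\log\kappa$.
\item We build an \textbf{optimal tracker}. For fixed $\kappa$ and $\eps$, it follows any adaptive stream of $d\times d$ updates for $2^d$ steps with $O(d^2)$ bits, whatever the window. It keeps Shampoo's preconditioner within relative error $\eps$ of the exact one along the whole run.
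\item We prove a \textbf{matching lower bound}, with the same leading constants, for all randomized methods. For long windows, each additional bit of accuracy costs two bits per entry.
\item We identify the \textbf{limit of deterministic error feedback}. When $\log N\le\frac14\log^2(1/\eps)$, every deterministic method pays $(1-o(1))\log N$ extra bits per entry, however it uses its auxiliary state.
\end{itemize}

\section{Related Work}

\noindent\textbf{Quantized optimizer states.}
Block quantization of optimizer states \cite{dettmers} was extended to Shampoo through eigenvectors \cite{wang4bit} and Cholesky factors \cite{li}. Topollai and Choromanska \cite{topollai} study the stalling of quantized moving averages. Zhan et al.\ \cite{bred} show that a moving average amplifies rounding bias by order $N$ and unbiased noise by order $\sqrt N$. Those calculations concern schemes that round the average at each step. Our lower bounds cover all schemes, and our buffer stops the $\sqrt N$ growth once $N>\eps^{-2}$.

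\smallskip
\noindent\textbf{Sequential rounding.}
Passing rounding errors through a triangular matrix is the idea of Babai's algorithm \cite{babai} and of GPTQ \cite{gptq}. Grids adapted to a Cholesky diagonal are used for weight quantization in \cite{op}. We apply these ideas with the factor serving as both the metric and the object being rounded. Tropp \cite{tropp} uses martingales to bound the additive error of Cholesky decomposition under stochastic rounding. The static exponent $\frac14$ reflects the classical volume growth of the positive definite cone. Our main concern is attaining it under updates.

\smallskip
\noindent\textbf{Matrix sketching.}
Andoni et al.\ \cite{andoni} show that a spectral sketch needs $\Omega(d^2)$ bits. Online row sampling \cite{cmp}, which has adversarially robust versions \cite{robust}, stores order $d/\eps^2$ rows up to logarithmic factors. Our buffer combines binary merging \cite{bs} with low-rank compression, in the spirit of Frequent Directions \cite{fd} and of unbiased low-rank approximation \cite{benzing}. We are not aware of an earlier bound with sharp leading constants, or of an $O(d^2)$-bit bound for adaptive streams.

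\smallskip
\noindent\textbf{Approximate counting.}
Our problem is a matrix analogue of Morris's counting problem \cite{morris}. Its complexity is known up to constant factors for one counter \cite{ny} and for many \cite{ahny}. Wu, Wang and Deng \cite{wu} show that computing a mean can take more memory than representing it. Summing information over time scales comes from \cite{bgw,ahny}. Labelling a deterministic state by the sums consistent with it is used by Wang \cite{ywang}, with intervals and rectangles. We use convex sets and their mean width, which suit the operator norm.

\section{Preliminaries}

\noindent\textbf{Notations.}
Logarithms are to base two, except for $\ln$. We write $\|\cdot\|$ for the Euclidean or operator norm. The letter $c$ and the symbol $O(\cdot)$ stand for absolute constants, which may change between occurrences. Put
\[
k=\frac{d(d+1)}2,\qquad \alpha_d=\frac{\lfloor d^2/4\rfloor}{2k}=\frac14-O(1/d).
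\]
For positive definite $A,A'$, the Thompson metric $\dist(A,A')$ is the least $s$ with $e^{-s}A\preceq A'\preceq e^sA$. Stochastic rounding to a grid chooses between the two neighboring grid points so as to preserve the mean.

\subsection{Shampoo Statistics as a Stream}

A \emph{stream} consists of $d\times d$ matrices $X_1,\dots,X_T\succeq0$ such that
\begin{equation}\label{eq:stream}
A_0=0,\qquad A_t=\beta A_{t-1}+X_t,\qquad I\preceq A_t\preceq\kappa I\quad(1\le t\le T).
\end{equation}
The increments may have any rank. Each may depend on all earlier states and random choices of the algorithm.

Shampoo forms $L_t=\beta L_{t-1}+(1-\beta)G_tG_t^\top$ from gradients $G_t$, with $L_0=0$, and likewise $R_t$ from $G_t^\top G_t$. With damping $\lambda$, its preconditioner is
\[
H_t=(R_t+\lambda I)^{-1/4}\otimes(L_t+\lambda I)^{-1/4}.
\]
If $\|G_t\|^2\le(\kappa-1)\lambda$ for all $t$, then $I+L_t/\lambda$ and $I+R_t/\lambda$, for $t\ge1$, both have the form \eqref{eq:stream}.

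\subsection{Memory Model}

A \emph{tracker with $B$ bits} computes a state $S_t\in\{0,1\}^B$ from $t,S_{t-1},X_t$ and fresh randomness. It decodes $\hat A_t\succ0$ from $(t,S_t)$. On every stream it must satisfy
\[
\Pr\bigl[\dist(\hat A_t,A_t)\le\eps\text{ for all }1\le t\le T\bigr]\ge1-\delta .
\]
Block scales, error states and stored seeds all count toward $B$. Arithmetic within a step is exact, and its workspace is not counted. In an optimizer that workspace is shared between layers.

Let $\calR_{\rm rand}$ be the least possible $B/k$, and let $\calR_{\rm det}$ be the least for deterministic trackers. Let $\calR_{\rm stat}$ be the least for a code that represents each single matrix $I\preceq A\preceq\kappa I$ within distance $\eps$. Taking $t=1$ shows $\calR_{\rm stat}\le\calR_{\rm rand}\le\calR_{\rm det}$.

\section{Optimal Tracking via Buffered Cholesky Rounding}

\subsection{Error Feedback Within the Factor}

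Let $P\succ0$ have lower triangular Cholesky factor $C^*$. Given $\rho\in(0,1]$, put $\gamma=\rho/\sqrt d$. The procedure $\Round_\rho(P)$ builds lower triangular matrices $C$ and $E$ row by row, and returns $C$.

In row $i$, it first obtains $C_{ii}$ by stochastically rounding $C^*_{ii}$ to the grid $(1+\gamma)^{\Z}$, and sets $E_{ii}=C_{ii}/C^*_{ii}-1$. For $j<i$, it obtains $C_{ij}$ by stochastically rounding
\begin{equation}\label{eq:feedback}
y_{ij}=C^*_{ij}+\sum_{l=j}^{i-1}C^*_{il}E_{lj}
\end{equation}
to the grid $\gamma C_{ii}\Z$, and sets $E_{ij}=(C_{ij}-y_{ij})/C^*_{ii}$.

The correction \eqref{eq:feedback} gives $C=C^*(I+E)$, so the error is multiplicative. The matrix $E$ is then discarded.

\subsection{A Low-Rank Buffer}

Rounding at every step injects about $N$ errors per window. A buffer reduces this number to about $\eps^{-2}$. For a sufficiently large absolute constant $c_0$, set
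\begin{equation}\label{eq:params}
\begin{gathered}
\Lambda=c_0\Bigl(\log\frac\kappa\eps+\frac1d\log\frac T\delta\Bigr),\qquad M=\min\{N,\eps^{-2}\},\\
\rho=\eps M^{-1/2}\Lambda^{-11},\qquad \eta=\eps^2\Lambda^{-7},\qquad r=\lceil d/\Lambda^3\rceil .
\end{gathered}
\end{equation}
The buffer has slots indexed by integers $w\ge w_0:=-3\lceil\log r\rceil$. Slot $w$ has trace, rank and precision parameters
\[
m_w=\eta r2^w,\qquad r_w=\bigl\lceil r2^{\min(w,0)/3}\bigr\rceil,\qquad \zeta_w=2^{-2\Lambda-2|w|}.
\]
Let $Z=\sum_i\mu_iq_iq_i^\top\succeq0$ be an eigendecomposition with decreasing eigenvalues. The procedure $\Compress_w(Z)$ has two stages.
\begin{enumerate}
\item \emph{Sketch.} Draw $r_w$ vectors $g_l=\sum_{i>r_w}\pm\sqrt{\mu_i}\,q_i$ with independent uniform signs, and form
\[
\tilde Z=\sum_{i\le r_w}\mu_iq_iq_i^\top+\frac1{r_w}\sum_{l\le r_w}g_lg_l^\top=FF^\top,\qquad F\in\mathbb R^{d\times2r_w}.
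\]
Then $\E\tilde Z=Z$, and $\tr\tilde Z=\tr Z$ always.
\item \emph{Quantize.} Stochastically round $F$ entrywise to $(\zeta_w/\sqrt d)\Z$, repeating until the result satisfies $\|\hat F-F\|\le7\zeta_w$. Return $\hat F\hat F^\top$, stored as $\hat F$.
\end{enumerate}
Algorithm~\ref{alg} fills the slots like the digits of a binary counter. It flushes them into the factor when they would increase its determinant enough.

\begin{algorithm}[t]
\caption{Buffered Cholesky tracking}\label{alg}
\textbf{State:} a factor $C$ and slot matrices $Z_w$, with $Z_w=0$ for an empty slot.
\begin{algorithmic}[1]
\State $C\gets\Round_\rho(\beta^{-1}X_1)$; empty all slots; output $\hat A_1=\beta CC^\top$ \Comment{first flush}
\For{$t=2,\dots,T$}
\State $Z\gets\beta^{-t}C^{-1}X_tC^{-\top}$ \Comment{arrival}
\If{$N>\eps^{-2}$ and $p:=\tr Z/m_{w_0}<1$}
\State $Z\gets Z/p$ with probability $p$, and $Z\gets0$ otherwise \Comment{sampling}
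\EndIf
\State $W\gets Z+\sum_wZ_w$
\If{$N\le\eps^{-2}$ or $\det(I+W)\ge(1+\eta)^r$}
\State $C\gets\Round_\rho(C(I+W)C^\top)$; discard $Z$ and empty all slots \Comment{flush}
\ElsIf{$Z\ne0$}
\State $w\gets$ the least $w\ge w_0$ with $\tr Z\le m_w$
\State \textbf{while} slot $w$ is occupied \textbf{do} $Z\gets Z+Z_w$; empty slot $w$; $w\gets w+1$
\State $Z_w\gets\Compress_w(Z)$; discard $Z$
\EndIf
\State Output $\hat A_t=\beta^tC(I+\sum_wZ_w)C^\top$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:theory}

\begin{assumption}
Throughout, $d\ge2$, $\kappa\ge64$, $\eps,\delta\in(0,\frac12]$, and $\beta\in[\frac12,1)$.
\end{assumption}

The proposition and theorems below are proved in Appendix~\ref{app}.

\subsection{Storing One Preconditioner}

\begin{proposition}\label{prop:round}
Let $C=C^*(I+E)$ be the output of $\Round_\rho(P)$.

\textbf{a)} We have $\ln(1+E_{ii})\ge-\gamma$. For all vectors $u,v$, all real $\theta$ and all $x>0$,
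\[
\E e^{\theta u^\top Ev}\le e^{\theta^2\gamma^2\|u\|^2\|v\|^2/2},\qquad
\Pr[\|E\|>x\rho]\le e^{d(5-x^2/8)}.
\]

\textbf{b)} Suppose $aI\preceq CC^\top\preceq a\kappa'I$, where $a>0$ and $\kappa'\ge4$ are known to the decoder. Then $C$ can be encoded without loss in
\[
k\bigl(\alpha_d\log\kappa'+\log(1/\rho)+O(1)\bigr)+d\log\log\kappa'
\]
bits. Encoding and decoding take polynomially many arithmetic operations.
\end{proposition}

\begin{theorem}\label{thm:static}
$\calR_{\rm stat}=\alpha_d\log\kappa+\log(1/\eps)\pm O(1+d^{-1}\log\log\kappa)$.
\end{theorem}

Thus no representation improves on a suitably rounded Cholesky factor to leading order.

\subsection{Randomized Tracking}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\calR^*=\alpha_d\log\kappa+\log(1/\eps)+\frac12\log\min\{N,\eps^{-2}\}$.

\textbf{a)} Algorithm~\ref{alg} gives $\calR_{\rm rand}\le\calR^*+O(\log\Lambda)$.

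\textbf{b)} If $T\ge N+1$ and $\delta\le\eps^2$, then $\calR_{\rm rand}\ge\calR^*-O(\log\log(4/\eps))$. This holds even for streams fixed in advance.

In particular, for $N+1\le T\le2^d$ and $\eps^22^{-d}\le\delta\le\eps^2$,
\[
\calR_{\rm rand}=\calR^*\pm O(\log\log(\kappa/\eps)).
\]
\end{theorem}

Since part a) allows adaptive streams, it applies when the gradients depend on the quantized preconditioner.

\begin{corollary}
Suppose $\|G_t\|^2\le(\kappa-1)\lambda$ for all $t$. Run Shampoo with any base optimizer, track both statistics by Algorithm~\ref{alg}, and form $\hat H_t$ from the decoded matrices. Let $H_t$ be the exact preconditioner for the gradients of that same run. With probability at least $1-2\delta$,
\[
e^{-\eps/2}H_t\preceq\hat H_t\preceq e^{\eps/2}H_t\qquad\text{for all }t\le T.
\]
\end{corollary}

\begin{proof}
By the L\"owner--Heinz inequality, $\dist(A^{-1/4},A'^{-1/4})\le\frac14\dist(A,A')$. The distance between two Kronecker products is at most the sum of the distances between their factors.
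\end{proof}

\subsection{Deterministic Tracking}

\begin{theorem}\label{thm:det}
We have $\calR_{\rm det}\le\alpha_d\log\kappa+\log(N/\eps)+O(\log\log\kappa)$. If $T\ge N+1$ and $\log N\le\frac14\log^2(1/\eps)$, then
\[
\calR_{\rm det}\ge\alpha_d\log\kappa+\log(N/\eps)-O\bigl(\sqrt{\log N}\bigr).
\]
\end{theorem}

The upper bound keeps no error state between steps. The lower bound allows any error state, including one of the kind used in \cite{li}. As an example, take $N=\eps^{-4}$ with $\kappa$ fixed and $d$ large. Storing one matrix, randomized tracking and deterministic tracking then cost $1$, $2$ and $5$ times $(1+o(1))\log(1/\eps)$ bits per entry, respectively.

\section{Conclusion}

We have determined the leading terms of the memory needed to track a preconditioner. Cholesky factors attain the optimum when error feedback is applied within the factor. Across iterations, the worst-case savings come from randomization and buffering.

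\smallskip
\noindent\textbf{Limitations.}
(a) The lower-order terms have large constants, so the results do not certify a particular format such as four bits. We report no experiments. (b) The lower bounds are worst-case and use full-rank increments. They do not rule out gains from error feedback on typical training runs. (c) We do not prove the randomized lower bound for constant $\delta$, or the deterministic one for fixed $\eps$ and $N\to\infty$.

\appendix
\section{Proofs}\label{app}

We use the following standard facts \cite{vershynin}. The unit sphere of $\mathbb R^d$ has a $\xi$-net with at most $(1+2/\xi)^d$ points. The norm of a matrix is at most twice the maximum of its bilinear form on $\frac14$-nets. For a symmetric matrix, the absolute value of its quadratic form suffices. If $g$ is a weighted sum of independent uniform signs with variance $x$, then
\begin{equation}\label{eq:subexp}
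\E e^{\theta(g^2-x)}\le e^{c\theta^2x^2}\qquad\text{whenever }c|\theta|x\le1.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:round}}

\textbf{a)} The first claim holds because $C_{ii}\ge C_{ii}^*/(1+\gamma)$. Given the earlier choices, each $E_{ij}$ has mean zero and lies in an interval of length at most $\gamma(1+\gamma)\le2\gamma$. Applying Hoeffding's lemma entry by entry gives the moment bound. For unit $u,v$ it follows that $\Pr[u^\top Ev>x\rho/2]\le e^{-dx^2/8}$. A union bound over at most $81^d$ pairs of net points gives the norm bound.

In particular, $\|E\|\le7\rho$ with probability at least $\frac12$. The same calculation shows that each attempt in $\Compress_w$ succeeds with probability at least $\frac12$ when $2r_w\le d$.

\smallskip
\noindent\textbf{b)} Put $p_i=C_{ii}^2/a$. Diagonal entries of $C$ are eigenvalues, so they lie between its extreme singular values and $p_i\in[1,\kappa']$. Each has $O(\gamma^{-1}\log\kappa')$ possible values. We store them using $d\log(1/\rho)+d\log\log\kappa'+O(k)$ bits. It remains to store the ratios $C_{ij}/C_{ii}$, so we may rescale to $a=1$.

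\emph{Coding one row.} Let $C'$ be the leading $(i-1)\times(i-1)$ block, which has already been decoded. Let $z=(C_{ij}/C_{ii})_{j<i}=\gamma n$, with $n\in\Z^{i-1}$. The first $i-1$ entries of row $i$ of $C^{-1}$ are $-z^\top C'^{-1}$. Since $\|C^{-1}\|\le1$ and $\|C\|^2\le\kappa'$,
\[
z^\top Qz\le1,\qquad\text{where}\quad Q=\tfrac12\Bigl(C'^{-1}C'^{-\top}+\frac{p_i}{\kappa'}I\Bigr)\preceq I .
\]
The decoder knows $Q$. Write $Q=U^\top U$ with $U$ lower triangular and $0<U_{jj}\le1$. Then $(Uz)_j=\gamma U_{jj}(n_j-\pi_j)$, where $\pi_j$ is a known linear function of $n_1,\dots,n_{j-1}$.

Let $s_j$ be $n_j$ minus the integer nearest to $\pi_j$, and let $b_j=\lceil\log(1/(\rho U_{jj}))\rceil$. Store the sign of $s_j$, the lowest $b_j$ bits of $|s_j|$, and the remaining quotient in unary. This Golomb--Rice code takes at most $b_j+2+2^{-b_j}|s_j|$ bits. By Cauchy--Schwarz,
\[
\sum_j2^{-b_j}|s_j|\le\sqrt d\sum_j|(Uz)_j|+d/2\le3d/2 .
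\]
So row $i$ takes at most $(i-1)\log(1/\rho)-\frac12\log\det Q+O(d)$ bits.

For triangular $D$, Cauchy--Binet bounds the principal minor of $DD^\top$ on an index set $S$ below by $\prod_{j\in S}D_{jj}^2$. Expanding in principal minors gives $\det(DD^\top+sI)\ge\prod_j(D_{jj}^2+s)$ for $s\ge0$. Therefore
\[
-\log\det Q\le d+\sum_{j<i}\log\min\{p_j,\kappa'/p_i\}.
\]

\emph{Summing the rows.} Write $p_i=(\kappa')^{1/2+y_i}$ with $|y_i|\le\frac12$, and put $\sigma_i(s)=\operatorname{sign}(y_i)\mathbf 1\{|y_i|>s\}$. Then
\[
\frac{\log\min\{p_j,\kappa'/p_i\}}{\log\kappa'}
=\frac12+\min\{y_j,-y_i\}
\le\frac12-\frac{|y_i+y_j|-|y_i-y_j|}2
=\frac12-\int_0^{1/2}\sigma_i\sigma_j\,ds .
\]
Since $\sigma_i\in\{-1,0,1\}$, we have $\sum_{j<i}\sigma_i\sigma_j=\frac12[(\sum_i\sigma_i)^2-\sum_i\sigma_i^2]\ge-\lfloor d/2\rfloor$, where the first sum is over all pairs. The left side of the display therefore sums to at most $d(d-1)/4+\lfloor d/2\rfloor/2=\lfloor d^2/4\rfloor$. The rows contribute $\frac12\lfloor d^2/4\rfloor\log\kappa'=k\alpha_d\log\kappa'$, plus $(k-d)\log(1/\rho)+O(k)$. \qed

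\subsection{Proof of Theorem~\ref{thm:main}a)}\label{app:upper}

We choose $c_0$ so that $\Lambda$ exceeds the absolute constants below and $2^\Lambda\ge(\kappa\Lambda/\eps)^{100}$. We analyze the algorithm without a memory cap and show that, with probability $1-\delta$, it is accurate and fits the budget. The actual tracker enters a fixed error state if the budget is exceeded.

If $r=1$, every nonzero sampled increment has trace at least $\eta$ and causes a flush. So slots are used only when $r\ge2$, in which case $r\le2d/\Lambda^3$.

A \emph{moment} is the instant after an arrival, sampling, merge, sketch, quantization or flush. At a moment of step $t$, let $W$ be the sum of the slots and of the matrix in hand. Put
\[
\bar A=\bar A_t=\beta^{-t}A_t,\qquad P=C(I+W)C^\top,\qquad \Delta=P-\bar A.
\]
The matrices $\bar A_t$ increase with $t$. Call a moment \emph{good} if $\pm\Delta\preceq\frac\eps2\bar A$. At the end of a step this implies $\dist(\hat A_t,A_t)\le\eps$. We stop at the first bad moment, so every operation considered starts from a good one.

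\smallskip
\noindent\textbf{Step 1: the buffer is bounded.}
At a good moment $P$ has condition number at most $2\kappa$. So does $CC^\top$, which equalled $P$ after the last flush. Hence $I+W$ has condition number at most $4\kappa^2$. If the flush test fails, the $r$-th largest eigenvalue of $W$ is below $\eta$, so $\|I+W\|\le8\kappa^2$. At later good moments of that step, $\|I+W\|\le16\kappa^2$.

Thus $\|F\|\le4\kappa$ whenever a factor is quantized. Using $m_w/d\ge\eta\Lambda^{-3}2^{-|w|}$, we get
\[
\|\hat F\hat F^\top-FF^\top\|\le57\kappa\zeta_w\le2^{-\Lambda-|w|}m_w/d .
\]
By induction, a matrix placed in slot $w$ is built from sampled increments whose traces sum to a value in $(m_w/2,m_w]$. Its history contains at most $2^{w-w'}$ compressions at each level $w'\le w$. The norms of all quantization errors in that history therefore sum to at most $3\cdot2^{-\Lambda}m_w/d$.

Sketching preserves the trace, so the input to $\Compress_w$ has trace in $[m_w/4,2m_w]$. Consequently every slot used has $m_w\le32\kappa^2d$, and so $w\le\Lambda$. Summing over slots, the norms of all quantization errors between consecutive flushes total at most
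\begin{equation}\label{eq:quant}
192\kappa^22^{-\Lambda}.
\end{equation}

\noindent\textbf{Step 2: memory.}
Suppose step $t$ ends at a good moment. Let $2^b\le\lambda_{\min}(CC^\top)<2^{b+1}$ with $b\in\Z$. Since $CC^\top\preceq P\preceq16\kappa^2CC^\top$, the integer $b$ is within $O(\log\kappa)$ of $t\log(1/\beta)$. It takes $O(\log\log\kappa)$ bits. Proposition~\ref{prop:round}b), with $a=2^b$ and $\kappa'=4\kappa$, stores $C$ in $k(\calR^*+O(\log\Lambda))$ bits.

The integer entries of $\sqrt d\,\hat F/\zeta_w$ have mean square at most $(5\kappa/\zeta_w)^2$. A prefix code of length $O(\log(2+|n|))$ for the integer $n$ uses $O(\Lambda+|w|)$ bits per entry on average. Since $r_w\le3r2^{w/3}$ for $w_0\le w<0$, the buffer takes
\[
\sum_{w_0\le w\le\Lambda}O\bigl(dr_w(\Lambda+|w|)\bigr)=O(dr\Lambda^2)=O(k)
\]
bits. It remains to show that all moments are good with probability $1-\delta$.

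\smallskip
\noindent\textbf{Step 3: few flushes occur in a window.}
Fix $t$. Put $n=\lceil N\ln(2\kappa)\rceil$ and $s=\max\{1,t-n\}$. Let $f$ be the number of flushes in steps $s+1,\dots,t$. We claim
\begin{equation}\label{eq:flushes}
f+1\le M\Lambda^{12}.
\end{equation}
If $N\le\eps^{-2}$, this follows from $f\le n$. Otherwise each flush raises $\ln\det CC^\top$ by at least $r\ln(1+\eta)-2d\gamma\ge r\eta/4$. Each of these flushes, except possibly the last, ends at a good moment. Then $\frac12\beta^{-s}I\preceq CC^\top\preceq2\kappa\beta^{-t}I$, which confines $\ln\det CC^\top$ to an interval of length at most $d\Lambda$. So $f\le2+4d\Lambda/(r\eta)\le2+4\Lambda^{11}\eps^{-2}$.

\smallskip
\noindent\textbf{Step 4: the noise of one buffer operation.}
Regard sampling as an operation at level $w_0-1$. For a suitable absolute constant $c_1$ and $w_0-1\le w\le\Lambda$, put
\[
V_w=c_1\frac\eta r2^{\min(w,0)/3},\qquad V_{>w}=\sum_{w'>w}V_{w'},\qquad V=\sum_wV_w\le\frac{c\Lambda^4\eta}d .
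\]
Suppose sampling or sketching at level $w$ replaces $Z$ by $\tilde Z$. For $\|u\|^2\le a$ and $|\theta|aV_w\le1$, we claim
\begin{equation}\label{eq:mgf}
\E\exp(\theta u^\top\tilde Zu)\le\exp\bigl((\theta+\theta^2aV_w)\,u^\top Zu\bigr).
\end{equation}
Write $x=u^\top Zu$. For sampling with $p>0$, we have $x/p\le am_{w_0}\le aV_{w_0-1}$. The left side is at most $\exp(p(e^{\theta x/p}-1))\le\exp(\theta x+\theta^2x^2/p)$, as required.

For sketching, each $u^\top g_l$ has variance $x'\le\min\{x,a\mu_{r_w+1}\}$. By Step 1, $\mu_{r_w+1}\le\eta$ if $w\ge0$, and $\mu_{r_w+1}\le2m_w/r_w$ if $w<0$. In both cases $x'/r_w\le2aV_w/c_1$. By \eqref{eq:subexp}, the left side is at most $\exp(\theta x+c\theta^2x'^2/r_w)$. This proves \eqref{eq:mgf} for large $c_1$.

\smallskip
\noindent\textbf{Step 5: a supermartingale.}
Fix a unit vector $v$, a number $a>0$, and $\theta=\pm\Lambda^2d/(\eps a)$. Then $4|\theta|aV\le1$. Follow the process from the end of step $s$ through step $t$, for as long as $v^\top\bar Av\le a/2$. The value of $\bar A$ is known at each arrival, before any random choice in that step. With $u=C^\top v$, at good moments we have $\|u\|^2\le v^\top Pv\le a$.

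Give each summand $Z$ of $W$ a weight $\omega(Z)$. A new increment has weight $V$, which becomes $V_{>w_0-1}$ after the sampling stage. A matrix about to be sketched at level $w$ has weight $V_{>w-1}$. After the sketch, and while in slot $w$, it has weight $V_{>w}$. Define
\[
\Psi=\theta v^\top\Delta v+4\theta^2a\Bigl(\sum_Z\omega(Z)\,u^\top Zu-V\,v^\top\bar Av\Bigr).
\]
The operations act on $\Psi$ as follows.
\begin{itemize}
\item An arrival leaves $\Psi$ unchanged. Merging only lowers weights, so it cannot increase $\Psi$.
\item For sampling or sketching at level $w$, apply \eqref{eq:mgf} with $\theta'=\theta+4\theta^2aV_{>w}$. Since $|\theta'|\le2|\theta|$, we have $\theta'+\theta'^2aV_w\le\theta+4\theta^2aV_{>w-1}$. So $e^\Psi$ does not increase in conditional expectation.
\item Quantization raises $\Psi$ by at most $2|\theta|a$ times the norm of its error.
\item A flush deletes the weighted sum. It changes $v^\top\Delta v$ by $2y^\top Ey+\|E^\top y\|^2$, where $y=C^{*\top}v$ and $\|y\|^2\le a$. By Proposition~\ref{prop:round}a), $\E e^{2\theta y^\top Ey}\le e^{2\theta^2\gamma^2a^2}$.
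\end{itemize}
Subtract from $\Psi$ the quantization allowances, and $2\theta^2\gamma^2a^2+|\theta|a\|E\|^2$ for each flush. The exponential of the result is a supermartingale. By Ville's maximal inequality, it exceeds $e^{\Lambda d}$ times its initial value with probability at most $e^{-\Lambda d}$.

Separately, with probability at least $1-Te^{-\Lambda d}$, every flush has $\|E\|\le\Lambda\rho$. The bracket in $\Psi$ is initially at most $Va$ and is always at least $-Va/2$. Let $\Delta_s$ be the error at the end of step $s$. Outside the exceptional events for the two signs of $\theta$ and for $E$, bounds \eqref{eq:quant} and \eqref{eq:flushes} give, at every moment followed,
\begin{align}
|v^\top(\Delta-\Delta_s)v|
&\le\frac{\Lambda d}{|\theta|}+6|\theta|a^2V+2f|\theta|\gamma^2a^2+fa\Lambda^2\rho^2+384(f+1)a\kappa^22^{-\Lambda}\notag\\
&\le c\,\eps a/\Lambda.\label{eq:direction}
\end{align}

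\noindent\textbf{Step 6: all directions and times.}
Take a union bound over $t\le T$, over $v$ in a $1/(8\sqrt\kappa)$-net of the sphere, and over $a=2^i\beta^{-t}$ with $1\le i\le\log\kappa+2$. The total failure probability is at most $T(c\kappa)^de^{-\Lambda d}\le\delta$. Assume no failure occurs.

The first step is good, since $\pm\Delta_1\preceq3\Lambda\rho\bar A_1\preceq\frac\eps4\bar A_1$. Suppose the first bad moment is in step $t$. For each net point choose $a$ with $a/4<v^\top\bar A_tv\le a/2$. The normalized vectors $\bar A_t^{1/2}v$ form a $\frac14$-net, so \eqref{eq:direction} yields
\[
\pm(\Delta-\Delta_s)\preceq(c\eps/\Lambda)\bar A_t\preceq\tfrac\eps4\bar A_t.
\]
Also $\pm\Delta_s\preceq\frac\eps4\bar A_t$. For $s=1$ this was just shown. For $s=t-n$ it follows from $\bar A_s\preceq\kappa\beta^n\bar A_t\preceq\frac12\bar A_t$. Hence the moment is good, a contradiction. \qed

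\subsection{Proof of Theorem~\ref{thm:static} and a Reduction to Summation}

For the upper bound, take $\rho=\eps/30$ and an outcome of $\Round_\rho(A)$ with $\|E\|\le7\rho$. Then $\dist(CC^\top,A)\le\eps$. Apply Proposition~\ref{prop:round}b) with $a=\frac12$ and $\kappa'=4\kappa$.

For the lower bound, put $\kappa_0=\kappa/64$. For a $\lceil d/2\rceil\times\lfloor d/2\rfloor$ matrix $\Theta$ with $\|\Theta\|\le1$, define
\[
C_\Theta=\sqrt8\begin{pmatrix}I&0\\\Theta&I\end{pmatrix}\begin{pmatrix}\sqrt{\kappa_0}I&0\\0&I\end{pmatrix},\qquad P_\Theta=C_\Theta C_\Theta^\top .
\]
Then $2I\preceq P_\Theta\preceq\frac\kappa2I$. Let $\mathcal C$ be a maximal $10/\sqrt{\kappa_0}$-separated set of such matrices in operator norm. Comparing volumes gives
\begin{equation}\label{eq:packing}
\log|\mathcal C|\ge\lfloor d^2/4\rfloor\log(\sqrt{\kappa_0}/10)=k\alpha_d\log\kappa-O(k).
\end{equation}
The matrix $C_{\Theta'}^{-1}C_\Theta$ contains the block $\sqrt{\kappa_0}(\Theta-\Theta')$. So distinct elements of $\mathcal C$ satisfy $\dist(P_\Theta,P_{\Theta'})\ge2\ln10>4$.

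Let $\calB$ be the operator-norm unit ball of symmetric matrices. If $x\in\frac12\calB$ and $\hat A$ is within distance $\eps$ of $C_\Theta(I+x)C_\Theta^\top$, then
\begin{equation}\label{eq:decode}
\dist(\hat A,P_\Theta)<2,\qquad \|C_\Theta^{-1}\hat AC_\Theta^{-\top}-I-x\|\le2\eps.
\end{equation}
Thus a codeword determines $\Theta$, and it determines $x$ within $2\eps$. Comparing volumes again, at least $|\mathcal C|(4\eps)^{-k}$ codewords are needed. \qed

\medskip
Both tracking lower bounds use the following problem. A \emph{summation algorithm} reads symmetric matrices $x_0,z_1,\dots,z_n$ in rounds $0,\dots,n$. Put $x_i=x_0+z_1+\dots+z_i$. The input is \emph{valid} if $\|x_0\|\le\frac14$ and every $\|z_i\|\le\frac1{4n}$. After round $i$, the state $S_i$ takes at most $s_i$ values and determines an estimate with $\|\hat x_i\|\le30$. On each valid input, with probability at least $1-\delta$, all estimates satisfy $\|\hat x_i-x_i\|\le8\eps$.

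\begin{lemma}\label{lem:reduce}
Let $n\le N$ and $T\ge N+1$, and fix a distribution of the index $i$. A tracker with $B$ bits yields a summation algorithm with
\[
\E_i\log s_i\le B-k\alpha_d\log\kappa+O(k).
\]
It is deterministic if the tracker is.
\end{lemma}

\begin{proof}
Fix $\Theta\in\mathcal C$ and let $\ell=\lfloor N/n\rfloor$. Start from $D_0=x_0$. Round $i$ consists of $\ell$ steps, each adding $z_i/\ell$ to $D_\tau$. Give the tracker the stream
\[
A_{1+\tau}=C_\Theta(I+\beta^\tau D_\tau)C_\Theta^\top\qquad(0\le\tau\le n\ell),
\]
and keep $A_t$ constant afterwards. On valid inputs, $\|D_\tau\|\le\frac12$ and $\|z_i/\ell\|\le(1-\beta)/2$. The increments $C_\Theta((1-\beta)I+\beta^\tau z_i/\ell)C_\Theta^\top$ are therefore positive semidefinite, and \eqref{eq:stream} holds.

Let $\mathcal S_{i,\Theta}$ be the set of states whose output after round $i$ is at distance less than $2$ from $P_\Theta$. If the state falls outside this set, or an input is invalid, move to an absorbing state with estimate $0$. Otherwise output $\hat x_i=\beta^{-i\ell}(C_\Theta^{-1}\hat AC_\Theta^{-\top}-I)$. Since $\beta^{-N}\le4$, \eqref{eq:decode} shows that this is a summation algorithm with $s_i=|\mathcal S_{i,\Theta}|+1$.

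For each $i$, the sets $\mathcal S_{i,\Theta}$ are nonempty and disjoint. So the average of $s_i$ over $\Theta$ is at most $2^{B+1}/|\mathcal C|$. By Jensen's inequality and \eqref{eq:packing}, some $\Theta$ satisfies the claim.
\end{proof}

We write $\MI$ for mutual information and $\mathsf h$ for differential entropy. For $\sigma$-fields $\calF_J\subseteq\dots\subseteq\calF_0$, the chain rule gives
\begin{equation}\label{eq:chain}
\log s_i\ge\MI(S_i;\calF_J)+\sum_{j=1}^J\MI(S_i;\calF_{j-1}\mid\calF_j).
\end{equation}
Let $\Gamma$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product, divided by $\sqrt d$. It satisfies $\Pr[\|\Gamma\|>c+x]\le e^{-x^2/2}$ \cite{vershynin}.

\subsection{Proof of Theorem~\ref{thm:main}b)}

Use the Euclidean norm $|x|=\sqrt{d/k}\,\|x\|_F$, so that $\E|\Gamma|^2=1$ and $|x|\le\sqrt2\|x\|$. For a large absolute constant $c_2$, put
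\[
K=\lceil c_2\log(1/\eps)\rceil,\qquad n=\Bigl\lfloor\min\Bigl\{N,\frac1{16\eps^2K^6}\Bigr\}\Bigr\rfloor .
\]
If $n<2K$, then $\log M=O(\log K)$, and the bound $\calR_{\rm stat}\ge\alpha_d\log\kappa+\log(1/\eps)-O(1)$ proved above suffices. Assume $n\ge2K$ and put $\sigma=\eps K^2/\sqrt n$. Feed a summation algorithm $x_0=\Gamma_0/(4K)$ and $z_i=\sigma\Gamma_i$, with independent copies of $\Gamma$.

\emph{Errors accumulate.} The input is valid when all $\|\Gamma_i\|\le K$, which fails with probability at most $\eps^4$. Put
\[
Y_i=\E[x_i\mid S_i],\qquad D_i=\E|x_i-Y_i|^2\le\E|x_i-\hat x_i|^2 .
\]
Successful valid runs contribute $O(\eps^2)$ to the last expectation, and unsuccessful valid runs contribute $O(\delta)$. Invalid runs contribute $O(\eps^2)$ by Cauchy--Schwarz, because $\E|x_i|^4\le3$. Hence $D_i\le c\eps^2$.

For $l<i$, the residual $x_l-Y_l$ is orthogonal to every function of $S_l$ and of the later inputs and coins. Therefore
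\begin{equation}\label{eq:pyth}
\E\bigl|(Y_i-Y_l)-(x_i-x_l)\bigr|^2=D_i-D_l .
\end{equation}
In particular, $D_i$ is nondecreasing. Choose $i$ uniformly in $\{\lceil n/2\rceil,\dots,n\}$. For $m\le n/2$, telescoping gives
\begin{equation}\label{eq:avg}
\E_i(D_i-D_{i-m})\le2mD_n/n\le cm\sigma^2/K^4 .
\end{equation}

\emph{Information at each time scale.} Let $m_j=K^j$, and let $J$ be the largest integer with $m_J\le n/2$. For fixed $i$, let $\calF_j$ be generated by the inputs and coins through round $i-m_j$. The matrix
\[
U_j=x_{i-m_{j-1}}-x_{i-m_j}
\]
is $\calF_{j-1}$-measurable and independent of $\calF_j$. It is an isotropic Gaussian with $\E|U_j|^2=(m_j-m_{j-1})\sigma^2$.

The estimate $Y_i-Y_{i-m_j}$ is determined by $S_i$ and $\calF_j$. By \eqref{eq:pyth}, its root mean square distance from $U_j$ is at most $\sigma\sqrt{m_{j-1}}+\sqrt{D_i-D_{i-m_j}}$. An isotropic Gaussian maximizes entropy for a given second moment, so
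\[
\MI(S_i;\calF_{j-1}\mid\calF_j)\ge\MI(S_i;U_j\mid\calF_j)\ge k\log\frac{\sigma\sqrt{m_j-m_{j-1}}}{\sigma\sqrt{m_{j-1}}+\sqrt{D_i-D_{i-m_j}}}.
\]
By \eqref{eq:avg} and Jensen's inequality, the average over $i$ is at least
\[
k\log\frac{\sqrt{K-1}}{1+cK^{-3/2}}\ge k\Bigl(\frac12\log K-\frac cK\Bigr).
\]
Since $J\le K$ and $K^{J+1}>n/2$, these $J$ terms sum to at least $k(\frac12\log n-O(\log K))$.

Finally, $Y_i$ estimates $x_0$ with root mean square error at most $c\eps+\sigma\sqrt n\le c\eps K^2$. The same entropy bound gives $\MI(S_i;\calF_J)\ge k(\log(1/\eps)-O(\log K))$. Now combine \eqref{eq:chain}, Lemma~\ref{lem:reduce} and $\log n\ge\log M-O(\log K)$. \qed

\subsection{Proof of Theorem~\ref{thm:det}}

\noindent\textbf{Upper bound.}
Put $n=\lceil N\ln(2\kappa)\rceil$ and $\rho=\eps/(100n)$. Flush at every step, without sampling. Among the finitely many outcomes of $\Round_\rho$, choose the first with $\|E\|\le7\rho$. In the notation of Appendix~\ref{app:upper}, a flush from a good moment changes $P$ by a matrix between $\pm19\rho\bar A$. Thus $\pm(\Delta-\Delta_s)\preceq\frac\eps4\bar A_t$, and the induction of Step 6 shows that all moments are good. Proposition~\ref{prop:round}b) gives the memory bound.

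\smallskip
\noindent\textbf{Lower bound.}
Put $J=\lfloor\sqrt{\log N}\rfloor-1$. If $J<1$, the static lower bound suffices. Otherwise set
\[
K=2^J,\qquad m_j=(2K)^j,\qquad n=m_J\le N,\qquad a=\eps K^{1-J}.
\]
The hypothesis on $N$ gives $na=\eps4^J\le\frac14$, so increments in $a\calB$ are valid. Fix a deterministic summation algorithm.

\emph{Widths accumulate.} Let $\mathsf w$ denote mean width for the Frobenius inner product, normalized by $\mathsf w(\calB)=1$. It is monotone, translation invariant and additive under Minkowski sums. Urysohn's inequality \cite{schneider} says that a Euclidean ball has the largest volume among convex bodies of given mean width. The body $\calB$ lies in the Frobenius ball of radius $\sqrt d$. By the norm bound for $\Gamma$, it contains at least half the volume of the Frobenius ball of radius $\sqrt d/c$. Hence every compact convex $\Omega$ satisfies
\begin{equation}\label{eq:ury}
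\vol\Omega\le(c\,\mathsf w(\Omega))^k\vol\calB .
\end{equation}

Along a run, let $\Omega_i$ be the closed convex hull of all sums $x_i$ from valid prefixes that lead to the current state $S_i$. Correctness gives $\Omega_i\subseteq\hat x_i+8\eps\calB$. Determinism gives
\begin{equation}\label{eq:incl}
\Omega_l+(x_i-x_l)\subseteq\Omega_i\qquad(l\le i).
\end{equation}
So $\mathsf w_i:=\mathsf w(\Omega_i)$ is nondecreasing and at most $8\eps$.

\emph{The input.} A level-$0$ block is one round with an increment uniform in $a\calB$. A level-$j$ block draws a fresh uniform element of $a\calB$ and repeats it for $Km_{j-1}$ rounds. It then runs $K$ independent level-$(j-1)$ blocks, so its length is $m_j$. The input is an independent uniform $x_0\in\frac14\calB$, followed by one level-$J$ block.

Let $i$ be the round of a uniformly chosen level-$0$ block. Let $t_j$ be the round just before its level-$j$ ancestor starts. That ancestor is uniform among $K^{J-j}$ disjoint blocks. On every run, therefore,
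\begin{equation}\label{eq:width}
\E_i(\mathsf w_i-\mathsf w_{t_j})\le8\eps K^{j-J}\le8am_{j-1}\qquad(1\le j\le J).
\end{equation}

\emph{Information at each time scale.} Fix $i$. Let $\calF_j$ be generated by the inputs through round $t_j$, and let $U_j=x_{t_{j-1}}-x_{t_j}$. This matrix is $\calF_{j-1}$-measurable and independent of $\calF_j$. It is a uniform element of $aKm_{j-1}\calB$ plus an independent term, so
\[
\mathsf h(U_j\mid\calF_j)\ge\log\vol\calB+k\log(aKm_{j-1}).
\]
The convex set $\mathcal E_j=\{x:\Omega_{t_j}+x\subseteq\Omega_i\}$ is determined by $\calF_j$ and $S_i$. Additivity gives $\mathsf w(\mathcal E_j)\le\mathsf w_i-\mathsf w_{t_j}$. By \eqref{eq:incl}, it contains $x_i-x_{t_j}$, so $U_j\in\mathcal E_j+am_{j-1}\calB$. From \eqref{eq:ury},
\[
\mathsf h(U_j\mid\calF_j,S_i)\le\log\vol\calB+k\,\E\log\bigl(c(\mathsf w_i-\mathsf w_{t_j}+am_{j-1})\bigr).
\]
Subtract, average over $i$, and apply Jensen's inequality with \eqref{eq:width}. This gives
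\[
\E_i\,\MI(S_i;\calF_{j-1}\mid\calF_j)\ge k(\log K-c)=k(J-c).
\]

Finally, $x_0\in\hat x_i+(8\eps+\eps4^J)\calB$, so $\MI(S_i;\calF_J)\ge k(\log(1/\eps)-2J-c)$. By \eqref{eq:chain},
\[
\E_i\log s_i\ge k\bigl(\log(1/\eps)+J^2-cJ\bigr)\ge k\bigl(\log(N/\eps)-c\sqrt{\log N}\bigr).
\]
Lemma~\ref{lem:reduce} completes the proof. \qed

\end{document}
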